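\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\large\textbf{How Much the Choice of Gaussian Directions Can Matter\\ when Clustering Functional Data by Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sets of functional data can be clustered by law using $D_W$, the Kolmogorov--Smirnov distance between projections averaged over a centred non-degenerate Gaussian measure $W$. We ask how much can be gained, on the most favourable pairs of laws, by replacing $W$ with another such measure $W'$. The largest limit of $D_{W'}$ along pairs with $D_W\to0$ is computed exactly. It is $1$ unless the two covariance forms are within constant factors of each other. When they are, it is the Kolmogorov distance between $N(0,1)$ and $N(0,\kappa)$, where $\kappa$ is the ratio of the endpoints of the essential spectrum of the relative covariance operator. The limit thus vanishes exactly when this operator is a compact perturbation of a multiple of the identity. A bound $D_{W'}\le C D_W^{\theta}$ with some $\theta>0$ holds if and only if the perturbation is also in a Schatten class. We find the critical exponent exactly for the Cram\'er--von Mises version of the distance, and within a factor of three for $D_W$.
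\end{abstract}
\textit{Keywords:} Random projections, Kolmogorov--Smirnov distance, Gaussian measures, Lower bounds.

\section{Introduction}

A method that compares functional data sets through random projections has to begin by choosing the law of its directions. Galves, Najman, Svarc and Vargas \cite{GNSV} cluster data sets by estimating $D_W$, the mean Kolmogorov--Smirnov distance between projections onto a direction drawn from a Gaussian measure $W$. They take $W$ to be the Brownian bridge. By the theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFR}, any other non-degenerate Gaussian measure also gives a metric. The choice still matters, because the error bound in \cite{GNSV} separates two laws only when the sample size exceeds a multiple of $D_W^{-2}$. Najman and Svarc \cite{NS} recently showed in simulations that the covariance of $W$ has a large effect on power, and proposed mixtures of Gaussian measures as a safeguard. These works leave open how large the gain from a change of $W$ can be.

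We answer this question for any two centred non-degenerate Gaussian measures $W$ and $W'$, in the sense of a supremum over pairs of laws. Suppose first that their covariance forms are within constant factors of each other, and let $A$ be the covariance of $W'$ relative to that of $W$. Let $\kappa\ge1$ be the ratio of the largest to the smallest point of the essential spectrum of $A$. Theorem \ref{th:gap} shows that the largest limit of $D_{W'}$ along pairs with $D_W\to0$ is exactly
\begin{equation}\label{eq:beta}
\beta(\kappa)=\sup_{t}\big|\Phi(t)-\Phi(t/\sqrt{\kappa})\big|
=\Phi\Big(\sqrt{\tfrac{\kappa\log\kappa}{\kappa-1}}\Big)-\Phi\Big(\sqrt{\tfrac{\log\kappa}{\kappa-1}}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\beta(1)=0$. This number is less than $1/2$. For all other pairs $W,W'$ the limit is $1$. Gaussian data attain the limit in both cases. The answer is symmetric in $W$ and $W'$, so directions that detect pairs nearly invisible to the Brownian bridge must nearly miss other pairs that the bridge detects.

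We also give rates when $\kappa=1$. After rescaling, $A-I$ is then compact. Let $p_*$ be the infimum of those $p\ge2$ for which its eigenvalues are $p$-summable, and put
\begin{equation}\label{eq:theta}
\theta_*=\min\Big\{\frac{2}{p_*},\ \frac{2}{\pi}\arccos\Big(1-\frac{1}{\|A\|}\Big)\Big\}.
\end{equation}
Theorems \ref{th:upper} and \ref{th:lower} show that $D_{W'}\le CD_W^\theta$ holds for $0<\theta<\theta_*/3$ and fails for $\theta>\theta_*$. For the averaged Cram\'er--von Mises discrepancy, the same inequality holds for $0<\theta<\theta_*$ and fails for $\theta>\theta_*$. The exact exponent for $D_W$ is left open.

The classical comparison of Gaussian measures is the Feldman--H\'ajek theorem, see Bogachev \cite{Bog}. It allows a change of measure only when $A-I$ is Hilbert--Schmidt, whereas our upper bounds also cover mutually singular measures. The condition $\kappa=1$ was found by Kirchner and Bolin \cite{KB} in a different problem, linear prediction with a misspecified covariance. Comparisons involving sliced and max-sliced Wasserstein distances are studied by Niles-Weed and Shkrob \cite{NWS}. We know of no earlier version of \eqref{eq:beta} or \eqref{eq:theta} for two projection laws.

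Informally, the argument runs as follows. Seen from one of its own points, a law splits into a finite-dimensional part and a remainder that projects like independent Gaussian noise. This picture comes from Diaconis and Freedman \cite{DF} and from the Dovbysh--Sudakov representation, see Panchenko \cite{Pan}. A change of $W$ is harmless on the first part, and it multiplies the variance of the noise by a factor that the essential spectrum controls. For the rates, we let the covariance take complex values and interpolate in the manner of Stein \cite{Stein}.

\section{Preliminary definitions}\label{sec:prelim}

Let $F=L^2([0,T])$, with inner product $\langle\cdot,\cdot\rangle$. For a law $P$ on $F$ and $h\in F$, let $f_{P,h}$ be the distribution function of $\langle Y,h\rangle$ when $Y\sim P$. As in \cite{GNSV}, $\cQ$ is the class of laws such that $f_{P,h}$ is continuous for all $h\neq0$ and the moments $m_j=\int\|x\|^jdP$ are finite with $\sum_j m_j^{-1/j}=\infty$. The letters $Z,Z_1,Z_2,\dots$ denote independent standard normal variables, $\varphi$ is their density, and $B$ is an independent Brownian bridge. Constants $c,C>0$ may change from line to line.

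\begin{definition}[Averaged distances]
A \emph{projection law} is a centred Gaussian measure $W$ on $F$ with $\int\langle x,h\rangle^2dW(h)>0$ for every $x\ne0$. For laws $P,Q$ put
\[
\Delta_h=\|f_{P,h}-f_{Q,h}\|_\infty,\qquad
\Lambda_h=\int (f_{P,h}-f_{Q,h})^2\,d\,\frac{f_{P,h}+f_{Q,h}}{2},
\]
and define $D_W(P,Q)=\int\Delta_h\,dW(h)$ and $\Psi_W(P,Q)=\int\Lambda_h\,dW(h)$.
\end{definition}

The first quantity is the metric of \cite{GNSV}. The second is the functional version of the projection-averaged Cram\'er--von Mises discrepancy of Kim, Balakrishnan and Wasserman \cite{KBW}.

\begin{definition}[Gain]
The \emph{gain} of $W'$ over $W$ is
\[
\omega(W,W')=\lim_{\delta\downarrow0}\ \sup\{D_{W'}(P,Q):P,Q\in\cQ,\ D_W(P,Q)\le\delta\}.
\]
\end{definition}

Write $(x,y)=\int\langle x,h\rangle\langle y,h\rangle\,dW(h)$ and $|x|^2=(x,x)$, and define $(x,y)'$ and $|x|'$ from $W'$ in the same way. Let $H$ be the completion of $F$ under $|\cdot|$.

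\begin{definition}[Relative covariance]
The projection laws $W,W'$ are \emph{comparable} if $|\cdot|$ and $|\cdot|'$ are equivalent norms on $F$. Then $(x,y)'=(Ax,y)$ for a bounded, positive, invertible operator $A$ on $H$. We write $a_*$ and $b_*$ for the minimum and maximum of its essential spectrum, and $\kappa=b_*/a_*$.
\end{definition}

We use three standard facts on the essential spectrum. Each of its points $\lambda$ admits an orthonormal sequence with $|Ae_i-\lambda e_i|\to0$. If $a<a_*$ and $b>b_*$, the spectral subspace of $A$ for the complement of $[a,b]$ has finite dimension. Finally, $\kappa=1$ if and only if $A-a_*I$ is compact.

Under $W$, the map $x\mapsto\langle x,h\rangle$ extends to a centred Gaussian process $G$ on $H$ with covariance $(x,y)$. Under a comparable $W'$ it extends to a process $G'$ with covariance $(x,y)'$. As in \cite{KBW}, we rely on Sheppard's formula for a centred Gaussian pair with correlation $\rho$:
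\begin{equation}\label{eq:shep}
\Prob(X_1\le0,\,X_2\le0)=\frac14+\frac{\arcsin\rho}{2\pi}.
\end{equation}

The next proposition replaces the supremum in $\Delta_h$ by a threshold located at a random data point. Put
\[
R=\frac{P+Q}{2},\qquad g_z(h)=(P-Q)\{x:\langle x-z,h\rangle\le0\},
\]
so that $|g_z(h)|\le\Delta_h$ and $\Lambda_h=\int g_z(h)^2dR(z)$.

\begin{proposition}\label{prop:anchor}
Let $P,Q\in\cQ$. For $h\ne0$ and $s\ge0$,
\begin{equation}\label{eq:anchor}
\Delta_h\le s+R\{z:|g_z(h)|>s\}.
\end{equation}
Moreover, $D_W^3/3\le\Psi_W\le D_W$ for every projection law $W$.
\end{proposition}

\begin{proof}
The difference $f_{P,h}-f_{Q,h}$ is a $2$-Lipschitz function of $u=f_{R,h}\in[0,1]$ that vanishes at both endpoints. When $z\sim R$, the variable $u(\langle z,h\rangle)$ is uniform. If $\Delta_h>s$, the absolute difference exceeds $s$ on an interval of length $\Delta_h-s$ centred at its maximiser. This proves \eqref{eq:anchor}. Hence $\Lambda_h\ge\int_0^{\Delta_h}2s(\Delta_h-s)\,ds=\Delta_h^3/3$. Since also $\Lambda_h\le\Delta_h^2\le\Delta_h$, Jensen's inequality gives the last claim.
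\end{proof}

Our examples are built from the following laws. Let $\be=(e_1,\dots,e_d)$ be elements of $F$ that are orthonormal in $H$. By density and the Gram--Schmidt process, such families approximate every finite orthonormal family of $H$. Let $\Gamma_\be$ be the law of $d^{-1/2}\sum_iZ_ie_i$. Its projection onto $h$ is centred normal with variance $s_\be(h)=d^{-1}\sum_i\langle e_i,h\rangle^2$. For comparable $W,W'$, with $t_\be=d^{-1}\sum_i(Ae_i,e_i)$, we have
\begin{equation}\label{eq:var}
\int(s_\be-1)^2dW=\frac2d,\qquad
\int(s_\be-t_\be)^2dW'=\frac{2}{d^2}\sum_{i,j}(Ae_i,e_j)^2\le\frac{2\|A\|^2}{d}.
\end{equation}

\begin{remark}\label{rem:reg}
In the examples we may use degenerate Gaussian laws other than point masses, and finite mixtures of them. Under any projection law, almost all their projections are continuous. Adding the noise $\sigma B$ puts these laws in $\cQ$ and keeps Gaussian laws Gaussian. As $\sigma\to0$ the projected distribution functions converge uniformly for almost every $h$, so $D_W$ and $\Psi_W$ converge.
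\end{remark}

\section{The exact gain from a change of directions}\label{sec:gap}

\begin{theorem}\label{th:gap}
For any two projection laws,
\[
\omega(W,W')=\begin{cases}\beta(\kappa)&\text{if $W$ and $W'$ are comparable,}\\ 1&\text{otherwise.}\end{cases}
\]
In both cases there are Gaussian laws $P_n,Q_n\in\cQ$ with $D_W(P_n,Q_n)\to0$ and $D_{W'}(P_n,Q_n)\to\omega(W,W')$.
\end{theorem}

\begin{proof}
We begin with the examples. If $W,W'$ are not comparable, there are non-zero $x_n,y_n\in F$ with $|x_n|'/|x_n|\ge n^2|y_n|'/|y_n|$. Rescale them so that $|x_n|'=1$ and $|y_n|'=1/n$. Then $|x_n|\le|y_n|/n$. Let $P_n$ and $Q_n$ be the laws of $Zy_n$ and $x_n+Zy_n$. For this pair
\[
\Delta_h=2\Phi\Big(\frac{|\langle x_n,h\rangle|}{2|\langle y_n,h\rangle|}\Big)-1,
\]
which tends to $0$ in $W$-probability and to $1$ in $W'$-probability.

If $W,W'$ are comparable, choose families $\be,\be'$ of size $d\to\infty$ with $t_\be\to a_*$ and $t_{\be'}\to b_*$, and take the pair $\Gamma_\be,\Gamma_{\be'}$. By \eqref{eq:var}, the ratio $s_{\be'}/s_\be$ tends to $1$ in $W$-probability and to $\kappa$ in $W'$-probability. Hence $D_W\to0$ and $D_{W'}\to\beta(\kappa)$.

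It remains to prove that $\omega(W,W')\le\beta(\kappa)$ in the comparable case. Fix $\epsilon>0$, and choose $0<a<a_*$ and $b>b_*$ with $\beta(b/a)\le\beta(\kappa)+\epsilon$. There is a subspace $V_0\subset H$ of finite dimension $m_0$ such that
\begin{equation}\label{eq:ab}
\sqrt a\,|y|\le|y|'\le\sqrt b\,|y|\qquad\text{for all }y\perp V_0 .
\end{equation}
Let $\eta>0$ be a number to be fixed below, and choose $m_1$ with $\sum_{m_0<m\le m_1}\eta/m>1$.

Let $P,Q\in\cQ$ satisfy $D_W(P,Q)\le\delta$, and fix $z\in F$. Let $\mu$ and $\nu$ be the images of $P-Q$ and $R$ under $x\mapsto\xi=(x-z)/|x-z|$. They are well defined because $R$ has no atoms, and $|\mu|\le2\nu$. Under $W$ and $W'$ the function $g_z$ is, respectively,
\[
g=\int1_{\{G(\xi)\le0\}}\,d\mu(\xi),\qquad g'=\int1_{\{G'(\xi)\le0\}}\,d\mu(\xi),
\]
and $\E|g|\le\delta$.

\smallskip\noindent\emph{Choice of a subspace.}
The operator $\int\xi\otimes\xi\,d\nu$ on $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $1$. So some $m\in(m_0,m_1]$ satisfies $m\lambda_m\le\eta$. Let $V$ be spanned by $V_0$ and the first $m$ eigenvectors, and let $\Pi$ be the orthogonal projection onto $V$. Then $\dim V\le2m$. Write $\xi=v+y$ with $v=\Pi\xi$. For every $x\in H$,
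\begin{equation}\label{eq:flat}
\int(y,x)^2d\nu=\int(\xi,x-\Pi x)^2d\nu\le\lambda_m|x|^2.
\end{equation}
For two points $\xi_i=v_i+y_i$ put
\[
\chi=|(y_1,y_2)'|+\sum_{i,j=1}^2|(v_i,y_j)'| .
\]
By \eqref{eq:flat}, $\iint(y_1,Ay_2)^2d\nu\,d\nu\le\lambda_m\|A\|^2$. Also $|(v_i,y_j)'|\le|\Pi Ay_j|$. Applying \eqref{eq:flat} to the images under $A$ of an orthonormal basis of $V$ gives $\int|\Pi Ay|^2d\nu\le2m\lambda_m\|A\|^2$. Therefore $\iint\chi^2d\nu\,d\nu\le C\eta$, with $C$ depending only on $A$.

\smallskip\noindent\emph{The remainder acts as independent noise.}
With the convention $\Phi(-t/0)=1_{\{t\le0\}}$, let
\[
U(\xi)=1_{\{G'(\xi)\le0\}}-\Phi\big(-G'(v)/|y|'\big).
\]
The second term is the conditional probability, given $G'$, that $G'(v)+|y|'Z\le0$. Thus $\E[U(\xi_1)U(\xi_2)]$ is a sum of four probabilities $\Prob(X_1\le0,X_2\le0)$, two with each sign, in which $X_i$ is either $G'(\xi_i)$ or $G'(v_i)+|y_i|'Z_i$. All the variances lie in $[\|A^{-1}\|^{-1},\|A\|]$, and the four covariance matrices differ entrywise by at most $2\chi$. The arcsine is H\"older continuous of order $1/2$, so \eqref{eq:shep} gives $|\E[U(\xi_1)U(\xi_2)]|\le C\sqrt\chi$. It follows that
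\[
\E\Big(\int U\,d\mu\Big)^2\le C\eta^{1/4},
\]
again with $C$ depending only on $A$. We now fix $\eta$, depending only on $A$ and $\epsilon$, so that
\begin{equation}\label{eq:U}
\Prob\Big(\Big|\int U\,d\mu\Big|>\epsilon\Big)\le\epsilon .
\end{equation}

\smallskip\noindent\emph{Change of measure on the subspace.}
For a linear functional $\ell$ on $V$ put $\phi(\ell)=\int\Phi(-\ell(v)/|y|)\,d\mu$. By \eqref{eq:ab}, the number $\Phi(-G'(v)/|y|')$ lies between
\[
\Phi\Big(-\frac{G'(v)}{\sqrt a\,|y|}\Big)\quad\text{and}\quad\Phi\Big(-\frac{G'(v)}{\sqrt b\,|y|}\Big).
\]
It is therefore within $\beta(b/a)/2$ of their mean. Since $|\mu|$ has mass at most $2$,
\begin{equation}\label{eq:split}
|g'|\le\Big|\int U\,d\mu\Big|+\beta(b/a)+\frac12\big|\phi(G'|_V/\sqrt a)\big|+\frac12\big|\phi(G'|_V/\sqrt b)\big| .
\end{equation}
Now $G(y)$ is independent of $G|_V$, so $\phi(G|_V)$ is the conditional expectation of $g$ given $G|_V$. Hence $\Prob(|\phi(G|_V)|>\epsilon)\le\delta/\epsilon$.

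In an orthonormal basis of $V$, the vector $G|_V$ is standard Gaussian of dimension at most $2m_1$. The vectors $G'|_V/\sqrt a$ and $G'|_V/\sqrt b$ are centred Gaussian, with covariance eigenvalues in $[\|A^{-1}\|^{-1}/b,\|A\|/a]$. In each dimension, the densities of all such laws with respect to the standard Gaussian law form a compact subset of $L^1$, and so are uniformly integrable. We can thus choose $\delta$, independently of $P$, $Q$ and $z$, so that each of $|\phi(G'|_V/\sqrt a)|$ and $|\phi(G'|_V/\sqrt b)|$ exceeds $\epsilon$ with probability at most $\epsilon$. Together with \eqref{eq:U} and \eqref{eq:split}, this yields
\[
W'\{h:|g_z(h)|>\beta(\kappa)+3\epsilon\}\le3\epsilon\qquad\text{for every }z\in F.
\]
Integrating \eqref{eq:anchor} against $W'$ with $s=\beta(\kappa)+3\epsilon$ gives $D_{W'}(P,Q)\le\beta(\kappa)+6\epsilon$.
\end{proof}

\begin{remark}
Exchanging two comparable projection laws replaces $A$ by $A^{-1}$ and leaves $\kappa$ unchanged. Hence $\omega(W,W')=\omega(W',W)$ for all projection laws.
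\end{remark}

\section{Consequences for clustering and for mixed directions}

When $W,W'$ are comparable and $\kappa>1$, the loss in Theorem \ref{th:gap} is already present in the projected data. No choice of statistic, linkage or threshold can repair it.

\begin{corollary}\label{cor:test}
Let $W,W'$ be comparable with $\kappa>1$. Let $\alpha\in(0,1)$, $M\ge1$ and $N\ge32\beta(\kappa)^{-2}\log(8/\alpha)$. There are Gaussian laws $P\neq Q$ in $\cQ$, depending on these parameters, with the following properties. Consider two independent data sets of $N$ curves each, whose laws are either $(P,P)$ or $(P,Q)$.
\begin{enumerate}
\item[(i)] Every rule that sees only $M$ independent directions from $W$ and the projections of the curves onto them has error probabilities with sum at least $1-\alpha$.
\item[(ii)] Draw one direction from $W'$, and separate the two sets when the Kolmogorov--Smirnov distance between their projections is at least $\beta(\kappa)/2$. Both error probabilities of this rule are at most $\alpha$.
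\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Gamma_\be,\Gamma_{\be'}$ from the proof of Theorem \ref{th:gap}, with added noise $\sigma_dB$ where $\sigma_d\to0$. For directions $h_1,\dots,h_M$ from $W$, the variables $\langle e_i,h_m\rangle$ are independent and standard normal. Given the directions, the $M$ projections of a curve are centred Gaussian, and under both laws their covariance matrix tends in probability to $I_M$. The total variation distance between the two laws of the observations therefore tends to $0$. This gives (i) for large $d$.

For large $d$ we also have $W'\{\Delta_h\ge3\beta(\kappa)/4\}\ge1-\alpha/2$. By Massart \cite{Mas}, an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Both errors are thus at most $\beta(\kappa)/8$ with probability at least $1-\alpha/2$, which gives (ii).
\end{proof}

We next turn to the finite mixtures proposed in \cite{NS}. For $W=\sum_k\pi_kW_k$ we have $D_W=\sum_k\pi_kD_{W_k}$, and the gain is defined as before. Such a mixture protects against a Gaussian competitor only if one of its components already does.

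\begin{corollary}
Let $W$ be a mixture of projection laws $W_1,\dots,W_m$ with positive weights, and let $W'$ be a projection law. Then $\omega(W,W')=0$ if and only if $\omega(W_k,W')=0$ for some $k$.
\end{corollary}

\begin{proof}
Sufficiency follows from $D_W\ge\pi_kD_{W_k}$. Suppose that $\omega(W_k,W')>0$ for all $k$, and let $P_n^k,Q_n^k$ be the pairs constructed for $W_k,W'$ in the proof of Theorem \ref{th:gap}. We use a parity construction familiar from tomography. Among the convolutions $L_1*\dots*L_m$ with $L_k\in\{P_n^k,Q_n^k\}$, let $P_n$ be the average of those with an even number of factors $Q_n^k$, and let $Q_n$ be the average of the others. Then
\[
P_n-Q_n=2^{1-m}(P_n^1-Q_n^1)*\dots*(P_n^m-Q_n^m).
\]
Each factor has total variation norm at most $2$. Hence $\Delta_h(P_n,Q_n)\le\Delta_h(P_n^k,Q_n^k)$ for every $k$, and $D_W(P_n,Q_n)\to0$.

Under $W'$, the means and variances of all the projected Gaussian laws are bounded in probability. If $D_{W'}(P_n,Q_n)$ tended to $0$, tightness would force $\int e^{i\langle x,h\rangle}d(P_n-Q_n)(x)\to0$ in $W'$-probability. This integral is $2^{1-m}$ times a product of $m$ factors. The modulus of the $k$-th factor converges in law to $e^{-a_*/2}-e^{-b_*/2}>0$ if $W_k,W'$ are comparable, with $a_*,b_*$ computed for that pair. Otherwise it converges in law to $|1-e^{iZ}|$, which is almost surely positive. The product therefore cannot tend to $0$.
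\end{proof}

\section{A power bound for compact perturbations}\label{sec:upper}

In this section and the next, $W$ and $W'$ are comparable and $\kappa=1$. Multiplying all directions by a constant changes neither $D_{W'}$ nor $\Psi_{W'}$, so we normalise $a_*=b_*=1$. Then $A$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $a_i\to1$, and $\|A\|\ge1$. Put
\[
p_*=\inf\Big\{p\ge2:\sum_i|a_i-1|^p<\infty\Big\}\in[2,\infty],
\]
and define $\theta_*$ by \eqref{eq:theta}. Thus $\theta_*>0$ exactly when $A-I$ belongs to some Schatten class.

We first extend Sheppard's formula to complex covariances. Let $w=(w_i)$ be a complex sequence with $w_i=0$ for $i>n$. For $\alpha\in(0,\pi)$, call it \emph{$\alpha$-admissible} if the numbers $1-w_i$ are non-zero and their principal arguments lie in an interval of length $\pi-\alpha$. For non-zero $x,y\in H$ put
\[
b_w(x,y)=\sum_i\frac{(x,e_i)(y,e_i)}{1-w_i},\qquad
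\rho_w(x,y)=\frac{b_w(x,y)}{\sqrt{b_w(x,x)}\sqrt{b_w(y,y)}} .
\]
Square roots and arcsines are always the principal branches.

\begin{proposition}\label{prop:complex}
The function $\arcsin\rho_w(x,y)$ is holomorphic in $(w_1,\dots,w_n)$ near every $\alpha$-admissible sequence. On such sequences it is bounded by a constant depending only on $\alpha$. If $\re w_i<1$ for all $i$, then
\begin{equation}\label{eq:cshep}
\E\big[L_w1_{\{G(x)\le0,\,G(y)\le0\}}\big]=\frac14+\frac{\arcsin\rho_w(x,y)}{2\pi},
\qquad L_w=\prod_{i\le n}(1-w_i)^{1/2}e^{w_iG(e_i)^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
The values $b_w(x,x)$, $x\ne0$, lie in a convex sector $\mathcal S$ of opening $\pi-\alpha$ that contains $1$ and excludes $0$. So the square roots are holomorphic. If $x$ and $y$ are proportional, $\rho_w$ is constantly $1$ or $-1$. Otherwise rescale them by positive numbers so that $b_w(x,x)=e^{i\alpha_1}$ and $b_w(y,y)=e^{i\alpha_2}$, with principal arguments $\alpha_1,\alpha_2$. Then $\mathcal S$ contains $e^{i(\alpha_1+\alpha_2)/2}$ and the two numbers
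\[
z_\pm=b_w(x\pm y,x\pm y)=2e^{i(\alpha_1+\alpha_2)/2}\Big(\cos\frac{\alpha_1-\alpha_2}{2}\pm\rho_w\Big).
\]
This is impossible if $\rho_w$ is real with $|\rho_w|\ge1$, so $\rho_w$ avoids the branch cuts of the arcsine. Projecting onto the bisector of $\mathcal S$ gives
\[
4|\rho_w|\le|z_+|+|z_-|\le\frac{|z_++z_-|}{\sin(\alpha/2)}\le\frac{4}{\sin(\alpha/2)},
\]
which proves boundedness.

For real $w_i<1$, the variable $L_w$ is a probability density under which $G$ has covariance $b_w$, so \eqref{eq:cshep} is \eqref{eq:shep}. Every $w$ with $\re w_i<1$ is admissible for some $\alpha$. Both sides of \eqref{eq:cshep} are holomorphic on this convex domain, and hence agree throughout it.
\end{proof}

\begin{theorem}\label{th:upper}
Let $W,W'$ be comparable with $a_*=b_*=1$, and let $0<\theta<\theta_*$. There is $C=C(A,\theta)$ such that, for all $P,Q\in\cQ$,
\[
\Psi_{W'}(P,Q)\le C\,\Psi_W(P,Q)^{\theta},\qquad D_{W'}(P,Q)\le C\,D_W(P,Q)^{\theta/3}.
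\]
\end{theorem}

\begin{proof}
The second bound follows from the first and Proposition \ref{prop:anchor}. Fix $\theta_1\in(\theta,\theta_*)$, and then $\eta\in(0,\theta_1)$ so small that
\begin{equation}\label{eq:eta}
\theta_2:=\Big(1-\frac\eta2\Big)\frac{\theta_1-\eta}{1-\eta}\ge\theta .
\end{equation}
Put $p=2/\theta_1$, $r=\eta/4$, $q=2/\eta$ and $j_i=1-1/a_i$. The two terms in \eqref{eq:theta} give
\[
\sum_i|j_i|^p<\infty,\qquad j_i<\cos(\pi\theta_1/2)\quad\text{for all } i.
\]
Fix $n$. On the strip $\eta\le\re\zeta\le1$ let $w_i(\zeta)=0$ if $i>n$ or $j_i=0$, and otherwise let
\[
w_i(\zeta)=\begin{cases}
j_i\cos(\pi\zeta/2)/\cos(\pi\theta_1/2),& j_i>r,\\
r\sgn(j_i)\,(|j_i|/r)^{\zeta/\theta_1},& |j_i|\le r,\\
j_i,& j_i<-r .
\end{cases}
\]
Then $w_i(\theta_1)=j_i$ for $i\le n$. The number of indices in the first and third cases is bounded independently of $n$.

We check that $w(\zeta)$ is admissible. Write $\pi\zeta/4=u_1+iu_2$. Then
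\[
1-\cos(\pi\zeta/2)=2(\sin u_1\cosh u_2+i\cos u_1\sinh u_2)^2 .
\]
This number is non-zero, and its argument has modulus at most $\pi-2u_1\le\pi-\pi\eta/2$. In the first case $1-w_i$ is a convex combination of this number and $1$. In the second case $|w_i|\le r$, so $|\arg(1-w_i)|\le\pi r/2$. In the third case $1-w_i>0$. Hence $w(\zeta)$ is $(\pi\eta/4)$-admissible.

With $\mu=P-Q$, define
\[
\psi_n(\zeta)=\frac1{2\pi}\iiint\arcsin\rho_{w(\zeta)}(x-z,y-z)\,d\mu(x)\,d\mu(y)\,dR(z).
\]
By Proposition \ref{prop:complex}, $\psi_n$ is continuous on the strip, holomorphic inside it, and bounded by a constant depending only on $\eta$. Since $\mu(F)=0$ and $b_{w(\theta_1)}(x,y)\to(Ax,y)$, formula \eqref{eq:shep} and dominated convergence give $\psi_n(\theta_1)\to\Psi_{W'}$ as $n\to\infty$.

Now let $\zeta=1+it$. In the first case $w_i$ is purely imaginary, so $\re w_i<1$ for all $i$. By \eqref{eq:cshep}, H\"older's inequality and $0\le\Lambda_h\le1$,
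\[
|\psi_n(1+it)|=\Big|\int\Lambda_h\,L_w\,dW\Big|\le\|L_w\|_q\,\Psi_W^{1-\eta/2}.
\]
The factors of $L_w$ are independent. Each factor from the first case has modulus at most $e^{\pi|t|/4}$, and each factor from the third has modulus at most $(1-j_i)^{1/2}$. In the second case $q|w_i|\le1/2$. The inequality $|\log(1-u)+u|\le|u|^2$ for $|u|\le1/2$ then gives
\[
\E\big|(1-w_i)^{1/2}e^{w_iZ^2/2}\big|^q=|1-w_i|^{q/2}(1-q\re w_i)^{-1/2}\le e^{q^2|w_i|^2}.
\]
On this line $|w_i|^2=r^{2-p}|j_i|^p$, which is summable. Thus $\|L_w\|_q\le Ce^{C|t|}$, with $C$ independent of $n$.

Hadamard's three-lines theorem, applied to $e^{\zeta^2}\psi_n(\zeta)$, yields $|\psi_n(\theta_1)|\le C\Psi_W^{\theta_2}$. We let $n\to\infty$ and use \eqref{eq:eta} and $\Psi_W\le1$.
\end{proof}

\section{Sharpness of the exponent}\label{sec:lower}

Each term in \eqref{eq:theta} corresponds to an example. The second example is easiest to analyse at the single threshold $0$. The next proposition shows that this suffices, by spreading the norm of the data over many orders of magnitude.

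\begin{proposition}\label{prop:transfer}
Let $P,Q$ be any laws on $F$ with no atom at $0$, and let $g(h)=(P-Q)\{x:\langle x,h\rangle\le0\}$. There are $P_n,Q_n\in\cQ$ such that, for every projection law $W$,
\[
D_W(P_n,Q_n)\to\int|g|\,dW,\qquad\Psi_W(P_n,Q_n)\to\frac13\int g^2\,dW .
\]
\end{proposition}

\begin{proof}
Let $X\sim P$, and let $U$ be independent and uniform on $[0,1]$. Let $P_n$ be the law of
\[
X_n=e^{nU}\big(X1_{\{\|X\|\le n\}}+B/n\big),
\]
and define $Q_n$ from $Q$ in the same way. These laws have continuous projections and sub-Gaussian norms, so they belong to $\cQ$. By Fubini's theorem, for $W$-almost every $h$ we have $\langle X,h\rangle\ne0$ almost surely.

Apply the increasing map $t\mapsto\sgn(t)|t|^{1/n}$ to both projected laws. This leaves $\Delta_h$ and $\Lambda_h$ unchanged. The image of $\langle X_n,h\rangle$ converges almost surely to $\sgn(\langle X,h\rangle)e^U$. This limit has a continuous law, so the distribution functions converge uniformly. The two limiting distribution functions differ at $t$ by $g(h)\Prob(e^U>|t|)$. Hence $\Delta_h\to|g(h)|$ and $\Lambda_h\to g(h)^2/3$, and dominated convergence finishes the proof.
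\end{proof}

\begin{theorem}\label{th:lower}
Let $W,W'$ be comparable with $a_*=b_*=1$, and let $\theta>0$. If either of the inequalities
\[
D_{W'}\le C\,D_W^\theta,\qquad\Psi_{W'}\le C\,\Psi_W^\theta
\]
holds for some constant $C$ and all pairs in $\cQ$, then $\theta\le\theta_*$.
\end{theorem}

\begin{proof}
For the laws of $B$ and $(1+t)B$, the values $\Delta_h$ and $\Lambda_h$ do not depend on $h\ne0$. They are positive and tend to $0$ as $t\downarrow0$. Hence $\theta\le1$.

\smallskip\noindent\emph{The bound $\theta\le2/p_*$.}
We may assume $p_*>2$. Let $2<p<p_*$. For infinitely many $n$, the $n$-th largest of the numbers $|a_i-1|$ exceeds $n^{-1/p}$, since otherwise $p_*\le p$. At least half of the corresponding $n$ differences $a_i-1$ have the same sign. For infinitely many $d$ we can therefore find a family $\be$ of size $d$ with $|t_\be-1|\ge d^{-1/p}/2$. Choose $\be'$ of the same size with $|t_{\be'}-1|\le1/d$, and consider the pair $\Gamma_\be,\Gamma_{\be'}$.

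We have $\Delta_h\le C(|s_\be-1|+|s_{\be'}-1|)$. So \eqref{eq:var} gives $D_W\le Cd^{-1/2}$ and $\Psi_W\le Cd^{-1}$. Under $W'$ and for large $d$, \eqref{eq:var} shows that with probability at least $1/2$ the two variances lie in a fixed compact subset of $(0,\infty)$ and differ by at least $d^{-1/p}/4$. On this event the projected distribution functions differ by at least $cd^{-1/p}$ throughout $[1,2]$, an interval of mass at least $c$. Hence $D_{W'}\ge cd^{-1/p}$ and $\Psi_{W'}\ge cd^{-2/p}$. Either inequality in the statement now forces $\theta\le2/p$, and we let $p\uparrow p_*$.

\smallskip\noindent\emph{The bound $\theta\le\frac2\pi\arccos(1-1/\|A\|)$.}
We may assume $\|A\|>1$. Fix $s_0>1$ with $s_0^2<\|A\|$, and choose $x_0\in F$ with $|x_0|=1$ and $s:=|x_0|'>s_0$. Let $k=1$ if the inequality for $D$ is assumed, and $k=2$ if the one for $\Psi$ is. Put
\[
v(t)=\sqrt{2/k}\,\sinh(t/2),\qquad\text{so that}\qquad v(t)^2=(\cosh t-1)/k .
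\]
For $\tau\ge1$ let $\Theta_\pm$ have the densities $(1\pm\sin\tau t)\varphi(t)$. This is the perturbation used for the lognormal moment problem, see Heyde \cite{Hey}. Let $P$ and $Q$ be the laws of $v(\Theta_\pm)x_0+Y$, where $Y\sim\Gamma_\be$ is independent. The function $g$ of Proposition \ref{prop:transfer} is then $g(h)=\gamma_\tau\big(\langle x_0,h\rangle/\sqrt{s_\be(h)}\big)$, where
\[
\gamma_\tau(\ell)=2\int_{\mathbb R}\Phi(-\ell v(t))\sin(\tau t)\varphi(t)\,dt .
\]
The function $\gamma_\tau$ is continuous and bounded by $1$. Apply Proposition \ref{prop:transfer}, and then let $d\to\infty$ with $t_\be\to1$. By \eqref{eq:var}, the assumed inequality becomes
\begin{equation}\label{eq:1d}
\|\gamma_\tau(sZ)\|_k\le C\,\|\gamma_\tau(Z)\|_k^\theta\qquad\text{for all }\tau\ge1 .
\end{equation}

We first bound the right side. The formula $\Phi(z)=\frac12+z\int_0^1\varphi(uz)\,du$ shows that $\Phi$ is entire and that $|\Phi(z)|\le(1+|z|)\max\{1,e^{-\re(z^2)/2}\}$. For $0\le\im t\le\pi/2$ we have $\re(v(t)^2)\ge-1/k$. Write $\sin\tau t=\im e^{i\tau t}$ on the real line, and move the contour to $\im t=\pi/2$. The Gaussian decay of $\varphi$ justifies the shift, and we obtain
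\[
|\gamma_\tau(\ell)|\le C(1+|\ell|)\,e^{\ell^2/(2k)}\,e^{-\pi\tau/2}.
\]
Using this bound for $|\ell|\le\tau$, and $|\gamma_\tau|\le1$ elsewhere, gives
\begin{equation}\label{eq:small}
\|\gamma_\tau(Z)\|_k\le C\tau^2e^{-\pi\tau/2}.
\end{equation}

For the left side let $\sigma^2=ks_0^2$. Then
\[
\E[Z\gamma_\tau(\sigma Z)]=\E[m(sZ)\gamma_\tau(sZ)],\qquad
m(\ell)=\frac{s\ell}{\sigma^2}\exp\Big(\frac{\ell^2}{2s^2}-\frac{\ell^2}{2\sigma^2}\Big).
\]
Because $s_0<s$, the variable $m(sZ)$ is bounded when $k=1$ and square integrable when $k=2$. Thus $|\E[Z\gamma_\tau(\sigma Z)]|\le C\|\gamma_\tau(sZ)\|_k$. Gaussian integration by parts gives $\E[Z\Phi(-bZ)]=-b/\sqrt{2\pi(1+b^2)}$. So $\E[Z\gamma_\tau(\sigma Z)]$ is a fixed non-zero multiple of $\int J(t)\sin(\tau t)\,dt$, where
\[
J(t)=\frac{\sinh(t/2)\,\varphi(t)}{\sqrt{1+s_0^2(\cosh t-1)}} .
\]
The function $J$ is odd, continuous and integrable. By \eqref{eq:1d} and \eqref{eq:small}, its Fourier transform is $O(|\tau|^{2\theta}e^{-\theta\pi|\tau|/2})$ at infinity. Fourier inversion extends $J$ holomorphically to the strip $|\im t|<\theta\pi/2$, and the identity
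\[
J(t)^2\big(1+s_0^2(\cosh t-1)\big)=\sinh^2(t/2)\,\varphi(t)^2
\]
persists there. At $t=i\arccos(1-s_0^{-2})$ the bracket on the left vanishes and the right side does not. This point must lie outside the strip, so $\theta\le\frac2\pi\arccos(1-s_0^{-2})$. We let $s_0^2\uparrow\|A\|$.
\end{proof}

\begin{remark}
A power bound forces the gain to vanish. Theorems \ref{th:gap}, \ref{th:upper} and \ref{th:lower} therefore give a criterion for arbitrary projection laws. The inequality $D_{W'}\le CD_W^\theta$ holds on $\cQ$ for some $C$ and some $\theta>0$ if and only if $W,W'$ are comparable and $A-cI$ is in a Schatten class for some $c>0$.
\end{remark}

\section{Examples with the Brownian bridge}

Let $T=1$ and let $W$ be the Brownian bridge measure used in \cite{GNSV}. If $W'$ is Wiener measure, the functions $x_n=n1_{[1-1/n,1]}$ satisfy $|x_n|\to0$ and $|x_n|'\to1$. The two measures are not comparable, and the gain is $1$ in both directions.

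Next let $W'$ be the law of the reweighted expansion
\[
\sum_{i\ge1}\sqrt{a_i}\,Z_i\,\frac{\sqrt2\sin(\pi it)}{\pi i},
\]
which is the bridge when all $a_i=1$. If the weights are bounded away from $0$ and $\infty$, then $A$ is diagonal with entries $a_i$. By the Feldman--H\'ajek theorem, $W$ and $W'$ are equivalent if $\sum_i(a_i-1)^2<\infty$ and mutually singular otherwise. Our results give the following values.

\begin{center}
\begin{tabular}{llcc}
\hline
Weights $a_i$ & $W$ and $W'$ & Gain & $\theta_*$\\
\hline
$1,2,1,2,\dots$ & singular & $\beta(2)\approx0.083$ & not defined\\
$1-1/\log(i+2)$ & singular & $0$ & $0$\\
$1-(i+1)^{-u}$, \ $0<u\le1/2$ & singular & $0$ & $2u$\\
$2,1,1,1,\dots$ & equivalent & $0$ & $2/3$\\
\hline
\end{tabular}
\end{center}

The last two rows show that equivalence of the measures does not decide the matter. With $u=1/2$ the measures are singular, yet $\Psi_{W'}\le C_\theta\Psi_W^\theta$ for every $\theta<1$. Doubling a single variance keeps them equivalent and lowers the critical exponent for $\Psi$ to $2/3$.

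In summary, the spectrum of the relative covariance determines whether a change of Gaussian directions can turn a vanishing distance into a fixed one, and whether the improvement is at most polynomial. These statements concern the most favourable pairs of laws, and the gain on a given pair may be much smaller. When $\theta_*>0$, we have not determined where in $[\theta_*/3,\theta_*]$ the critical exponent for the Kolmogorov--Smirnov distance lies, nor when the bound for $\Psi$ holds at $\theta=\theta_*$.

\end{document}
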